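\documentclass[11pt]{article}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{claim}{Claim}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\td}{\tilde d}

\title{Consistency conditions for the Partial Ordering Continual Reassessment Method: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase I trials of two drugs look for the maximum tolerated combination (MTC) without knowing how the combinations rank in toxicity. The Partial Ordering Continual Reassessment Method (POCRM) handles this by choosing among candidate orderings as data accrue. Chen and Mozgunov (2024) state sufficient conditions for its consistency on an $r\times c$ grid. We show that their theorem is false as stated, so it has no proof at full strength. On a $2\times2$ grid the design can settle on a wrong combination even when the skeleton equals the true toxicities. We then give a corrected theorem, which keeps their condition on the underlying CRM and replaces their likelihood inequality. Its proof takes about a page and uses only the strong law of large numbers and concavity. Near a correctly specified model, the corrected conditions are sharp apart from boundary cases.
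\end{abstract}

\section{Introduction}

A phase I oncology trial seeks a dose whose probability of toxicity matches a target. The Continual Reassessment Method (CRM) of O'Quigley et al.\ (1990) refits a one-parameter curve after each cohort and treats the next cohort at the estimated target dose. When two drugs are escalated together, the toxicity ranking is only partly known. The POCRM of Wages et al.\ (2011) therefore fits one CRM for each candidate ordering and follows the one best supported by the data.

For a single ordering, the large-sample behaviour is well understood. Shen and O'Quigley (1996) proved consistency under mild misspecification. Cheung and Chappell (2002) conjectured that a weaker condition suffices, and Azriel (2012) proved this. Oron et al.\ (2011) described the main obstruction, a wrong dose that \emph{nominates itself}. It is a case of incomplete learning, known in adaptive control (Borkar and Varaiya, 1979) and studied for dose finding by Azriel et al.\ (2011). For the POCRM, Chen and Mozgunov (2024) introduced the correct ordering group and stated a general consistency theorem, their Theorem~5.

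Our aim was a simpler proof of that theorem. This aim cannot be met as posed, because the theorem is false (Proposition~\ref{p:22}). Excluding self-nomination is not enough to repair it (Proposition~\ref{p:23}). We prove a corrected statement, Theorem~\ref{t:main}, whose second hypothesis differs from theirs. The proof treats all grids at once. It does not assume that allocation proportions or estimates converge, and it does not invoke a consistency theorem for the CRM.

Several ingredients are borrowed. Working with the doses assigned infinitely often follows Oron et al.\ (2011). Discarding models of smaller expected log-likelihood goes back to Berk (1966), and iterated versions appear in Frick et al.\ (2023) and Esponda and Pouzo (2025). With one ordering, Theorem~\ref{t:main} reduces to Azriel's theorem for the power model. The step specific to the POCRM is a rescaling of the parameter that makes tied likelihood terms cancel exactly.

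\section{Motivating setting}\label{s:mot}

Write $\td_{i,j}$ for level $i$ of drug A with level $j$ of drug B. On a $2\times2$ grid, let $d_1,d_2,d_3,d_4$ stand for $\td_{1,1},\td_{2,1},\td_{1,2},\td_{2,2}$. The possible orderings are
\[
\cO_1:\ d_1\to d_2\to d_3\to d_4,\qquad \cO_2:\ d_1\to d_3\to d_2\to d_4 .
\]
Take the target $0.3$, and let the skeleton and the true toxicities of $d_1,\dots,d_4$ both equal
\begin{equation}\label{e:ex}
\bigl(0.3^{3},\ 0.3,\ 0.3^{3/4},\ 0.3^{1/2}\bigr).
\end{equation}
The MTC is $d_2$, and the model under $\cO_1$ is exactly right. Table~\ref{tab} shows the fitted values when each ordering matches the truth at $d_3$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}\hline
 & $d_1$ & $d_2$ & $d_3$ & $d_4$\\\hline
Truth, and fit under $\cO_1$ & 0.027 & \textbf{0.300} & 0.405 & 0.548\\
Fit under $\cO_2$ & 0.067 & 0.508 & \textbf{0.405} & 0.637\\\hline
\end{tabular}
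\caption{Fitted toxicities. The value nearest the target is in bold.}\label{tab}
\end{table}

Under $\cO_2$, data from $d_3$ lead back to $d_3$. Both orderings explain those data equally well, so a few early patients at other combinations can decide the choice of ordering permanently. Section~\ref{s:22} makes this precise.

\section{Background}

\subsection{The continual reassessment method (CRM)}

Fix a target $\theta_0\in(0,1)$ and a skeleton $0<\alpha[1]<\dots<\alpha[k]<1$. The power model gives the dose in position $l$ the toxicity $\alpha[l]^a$, where $a$ lies in a compact interval $\cA\subset(0,\infty)$. Outcomes are independent Bernoulli variables given the doses, and cohorts have a fixed size. Stage~1 follows a preset sequence until both a toxic and a non-toxic outcome have occurred. Each later cohort receives a dose whose fitted toxicity, at the maximum likelihood estimate (MLE), is nearest to $\theta_0$.

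Put $b_1=0$ and $b_{k+1}=\infty$, and define $b_2<\dots<b_k$ by $\alpha[l-1]^{b_l}+\alpha[l]^{b_l}=2\theta_0$. Position $l$ is nearest to the target exactly when $a\in H_l=[b_l,b_{l+1}]$. We then say that it is \emph{recommended} at $a$. Ties may be broken arbitrarily throughout.

\subsection{The consistency of CRM}

Let $R_l\in(0,1)$ be the true toxicity in position $l$, with $R_\nu=\theta_0$. The model matches it at $a_l=\log R_l/\log\alpha[l]$. The value $a^*=a_\nu$ is interior to $H_\nu$, and we assume that it is interior to $\cA$. The \emph{CRM consistency condition} of Cheung and Chappell (2002) is
\begin{equation}\label{e:cc}
a_l>b_{l+1}\quad(l<\nu),\qquad a_l<b_l\quad(l>\nu).
\end{equation}
The dose in position $l$ \emph{nominates itself} if $a_l\in H_l$. Under \eqref{e:cc}, only the target dose does so.

\subsection{The partial ordering CRM (POCRM)}

Let $\cD$ be the set of $k=rc$ combinations, with true toxicities $R_z\in(0,1)$. The MTC $x^*$ is the unique combination with $R_{x^*}=\theta_0$, and $\nu$ is its true rank. The \emph{correct group} $\cC$ consists of the orderings in which the predecessors of $x^*$ are exactly the less toxic combinations.

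Each included ordering $m$ has a prior weight $p(m)>0$ and places $z$ in position $\sigma_m(z)$. Put
\[
\psi_m(z,a)=\alpha[\sigma_m(z)]^a,\qquad
a_{m,z}=\frac{\log R_z}{\log\alpha[\sigma_m(z)]},\qquad
f(q,R)=R\log q+(1-R)\log(1-q).
\]
The function $f(\cdot,R)$ increases strictly up to $R$ and decreases strictly after it. After $n$ cohorts, let $N_z$ be the number of patients treated at $z$ and $\hat R_z$ their toxicity rate. The log-likelihood
\[
\ell_{m,n}(a)=\sum_{z:\,N_z>0} N_z\,f\bigl(\psi_m(z,a),\hat R_z\bigr)
\]
is strictly concave after Stage~1. Let $\hat a_n^{(m)}$ be its maximiser on $\cA$. The design selects an ordering maximising $\ell_{m,n}(\hat a_n^{(m)})+\log p(m)$. The next combination $x_{n+1}$ is one that this ordering recommends at its MLE. The design is \emph{consistent} if almost surely $x_n=x^*$ for all large $n$.

In this notation, the statement under study is the following.

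\begin{claim}[Chen and Mozgunov, 2024, Theorem 5]
Suppose that an ordering from $\cC$ is included, that the CRM is consistent under every $t\in\cC$, and that
\begin{equation}\label{e:cm}
f\bigl(\psi_t(z,\hat a^{(t)}),R_z\bigr)\ \ge\ f\bigl(\psi_m(z,\hat a^{(m)}),R_z\bigr)
\qquad(t\in\cC,\ m\notin\cC,\ z\in\cW(m)).
\end{equation}
Then the POCRM is consistent.
\end{claim}

Here $\cW(m)$ consists of certain neighbours of the combinations that $m$ puts on the wrong side of the MTC, and $\hat a^{(t)},\hat a^{(m)}$ are limits of the MLEs. Their Section~4.4 takes $\hat a^{(t)}=a^*$ and proposes checking \eqref{e:cm} for all limiting allocation proportions.

\section{The consistency of POCRM}

Two small grids show what must change in the Claim. The corrected theorem follows in Section~\ref{s:gen}. Proofs are in the Supplementary Materials below.

\subsection{$2\times2$ dose-combination setting}\label{s:22}

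\begin{proposition}[The Claim is false]\label{p:22}
In scenario \eqref{e:ex}, include both orderings with equal weights and let $\cA\supseteq[1/2,2]$. Use cohorts of one, with Stage~1 beginning $d_1,d_3,d_2$. All hypotheses of the Claim hold, and \eqref{e:cm} holds at every combination for every value of $\hat a^{(2)}$. Yet with positive probability $x_n=d_3$ for all $n\ge4$.
\end{proposition}

Thus even the probability of correct selection does not tend to one. The example does not depend on how $\cW(m)$ or the limiting allocation is interpreted.

The gap is visible in Section~4.1 of Chen and Mozgunov (2024), which infers that the correct ordering is selected when the limit of the log-likelihood difference, divided by $n$, is non-negative. If allocation concentrates on one combination, that limit is zero and does not determine the selection.

\subsection{$2\times3$ dose-combination setting}

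In Proposition~\ref{p:22}, $d_3$ nominates itself under $\cO_2$. Adding a hypothesis that forbids this does not rescue the Claim. In the numbering of Chen and Mozgunov (2024), consider
\begin{align*}
\cO_1&:\ \td_{1,1}\to\td_{2,1}\to\td_{3,1}\to\td_{1,2}\to\td_{2,2}\to\td_{3,2},\\
\cO_3&:\ \td_{1,1}\to\td_{2,1}\to\td_{1,2}\to\td_{3,1}\to\td_{2,2}\to\td_{3,2},\\
\cO_5&:\ \td_{1,1}\to\td_{2,1}\to\td_{1,2}\to\td_{2,2}\to\td_{3,1}\to\td_{3,2}.
\end{align*}
Let $g(q)=\log(\log\theta_0/\log q)$ and $h>0$. Define the skeleton by $g(\alpha[l])=(l-3)h$, and let $g(R_z)$ take the values $-2h,-h,0,3h/4,h,3h$ along $\cO_3$. Then $x^*=\td_{1,2}$, $a^*=1$ and $\cC=\{\cO_3,\cO_5\}$. For $m=1$, inequality \eqref{e:cm} is required only at $\td_{2,1}$, as spelled out in their Theorem~3.

\begin{proposition}[Checking $\cW(m)$ is not enough]\label{p:23}
Include $\cO_1$ and $\cO_5$ with $p(1)>p(5)$, start at $\td_{1,1}$, and fix a sufficiently small $h$. Both members of $\cC$ satisfy \eqref{e:cc}. Inequality \eqref{e:cm} holds for $m=1$, with $\hat a^{(t)}=a^*$ and any $\hat a^{(1)}$. No combination other than $x^*$ nominates itself under any ordering. Yet the probability that $x^*$ is never assigned tends to one as the cohort size grows.
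\end{proposition}

\subsection{General $r\times c$ case}\label{s:gen}

The examples suggest two changes. The inequality should be strict at the recommended combination, and it should cover the other combinations that keep receiving patients.

\begin{definition}[Domination]\label{d:dom}
Let $x\in\cS\subseteq\cD$. The pair $(m,x)$ is \emph{dominated on $\cS$} if, for each $a\in\cA$ at which $m$ recommends $x$, there are an included ordering $m'$ and an $a'$ interior to $\cA$ such that
\begin{equation}\label{e:dom}
f\bigl(\psi_{m'}(z,a'),R_z\bigr)>f\bigl(\psi_m(z,a),R_z\bigr)
\end{equation}
for $z=x$ and for every $z\in\cS$ with $\psi_{m'}(z,a')\neq\psi_m(z,a)$. We call $(m',a')$ a \emph{competitor}. The choice $m'=m$ is allowed.
\end{definition}

\begin{definition}[Admissible sets]
The set $\cD$ is \emph{admissible}. If $\cS$ is admissible and $(m,x)$ is dominated on $\cS$ for every included $m$, then $\cS\setminus\{x\}$ is admissible.
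\end{definition}

Both notions are deterministic and involve no allocation proportions.

\begin{lemma}\label{l:dom}
Let $\cS$ be admissible. Almost surely, combinations outside $\cS$ are assigned only finitely often. If $(m,x)$ is dominated on $\cS$, then almost surely it happens only finitely often that $m$ is selected and $x$ is assigned.
\end{lemma}

\begin{theorem}[POCRM consistency, $r\times c$ case]\label{t:main}
Suppose that there are an included ordering $t\in\cC$ and an admissible set $\cS$, for instance $\cS=\cD$, such that
\begin{enumerate}
\item the CRM consistency condition \eqref{e:cc} holds under $t$;
\item $(m,x)$ is dominated on $\cS$ for every included $m\ne t$ and every $x\in\cS\setminus\{x^*\}$.
\end{enumerate}
Then the POCRM is consistent for every Stage~1 sequence, cohort size and choice of positive prior weights.
\end{theorem}

Condition~1 is the criterion by which Chen and Mozgunov check their CRM hypothesis, here needed for only one ordering. Condition~2 replaces \eqref{e:cm}. It is more lenient in that the competitor may depend on $a$, and none is needed where $m$ recommends only the MTC. It is more demanding in that it is strict at $x$, covers all of $\cS$, and also applies to the other included members of $\cC$.

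\subsection{Checking the consistency conditions}

Near a correctly specified model, the check reduces to self-nomination.

\begin{proposition}\label{p:sharp}
\emph{(a)} Let $R^0_z=\psi_t(z,a^*)$ for all $z$, where $t$ is included. Suppose that in this scenario no $x\ne x^*$ nominates itself under an included ordering. Then Theorem~\ref{t:main} applies, with $\cS=\cD$, to every scenario sufficiently near $R^0$ that has $R_{x^*}=\theta_0$.

\emph{(b)} In any scenario, suppose that $a_{m,x}$ is interior to $H_{\sigma_m(x)}\cap\cA$ for some included $m$ and some $x\ne x^*$. If $m$ has the strictly largest prior weight and the trial starts at $x$, then the probability that every patient receives $x$ tends to one as the cohort size grows.
\end{proposition}

By (b), the condition in (a) is necessary, apart from boundary cases, for a result that leaves the start, cohort size and prior weights free.

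Theorem~\ref{t:main} also covers scenarios far from the skeleton. On the grid of Section~\ref{s:mot}, imposing \eqref{e:cm} at $d_1$ for all allocations forces $R_{d_1}=\alpha[1]^{a^*}$, because $\cO_2$ fits $d_1$ exactly when all patients are treated there.

\begin{proposition}\label{p:far}
On the $2\times2$ grid, include both orderings and let $x^*=d_2$. Suppose that $\cO_1$ satisfies \eqref{e:cc}, that $R_{d_1}=\alpha[1]^{a^*}$ and $R_{d_3}\ge\alpha[3]^{a^*}$, and that $d_3$ does not nominate itself under $\cO_2$. Then the POCRM is consistent.
\end{proposition}

\subsection{Multiple MTCs}

Lemma~\ref{l:dom} does not use uniqueness of the MTC. Suppose that $(m,x)$ is dominated on an admissible $\cS$ for every included $m$ and every $x\in\cS$ with $R_x\ne\theta_0$. The lemma then shows that, almost surely, all but finitely many cohorts receive an MTC.

\section{Calibration of the skeleton}

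The failure in Proposition~\ref{p:22} can be prevented by the choice of skeleton. The skeletons of Lee and Cheung (2009) have a constant ratio $\gamma=\log\alpha[l+1]/\log\alpha[l]$. Define $\delta>0$ by $(\theta_0-\delta)^\gamma=\theta_0+\delta$. A combination in a position $1<l<k$ then nominates itself exactly when its toxicity lies in $[\theta_0-\delta,\theta_0+\delta]$, whatever $l$ is. The first and last combinations are the same in all orderings. Self-nomination therefore does not depend on the ordering, and \eqref{e:cc} for one ordering excludes it at every $x\ne x^*$ for all orderings.

For such a skeleton, Proposition~\ref{p:sharp}(a) gives consistency whenever one included ordering fits the truth closely enough, whichever other orderings are included. Proposition~\ref{p:23} uses a skeleton of this type, so some requirement on the fit remains necessary.

\section{Discussion}

The conditions of Chen and Mozgunov (2024) do not imply consistency of the POCRM. Theorem~\ref{t:main} is a replacement for their statement and does not prove it. Away from correct specification we have shown only that its conditions are sufficient. We have not determined whether condition~2 can be dropped for other members of the correct group, or whether the skeletons calibrated in their simulations give consistent designs. All results concern the rule that selects the most probable ordering, and do not cover rules that randomise among orderings.

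\section*{Supplementary Materials}

Attach to each combination $z$ its own sequence of independent Bernoulli$(R_z)$ variables, and give the $j$th patient at $z$ the $j$th outcome. Let $\cS_\infty$ be the set of combinations assigned infinitely often. By the strong law, almost surely $\hat R_z\to R_z$ for all $z\in\cS_\infty$. In particular Stage~1 ends. Sections S1 and S2 argue on a fixed path with this property.

\subsection*{S1\quad Proof of Lemma~\ref{l:dom}}

Let $(m,x)$ be dominated on a set containing $\cS_\infty$. Suppose that $m$ is selected and $x$ assigned infinitely often, so that $x\in\cS_\infty$. Pass to a subsequence of these times along which $\hat a_n^{(m)}\to a\in\cA$. The sets $H_l$ are closed, so $m$ recommends $x$ at $a$. Take a competitor $(m',a')$ and put $\lambda_n=\hat a_n^{(m)}/a$. Then $\lambda_n\to1$, so eventually $\lambda_na'\in\cA$, and
\[
\ell_{m',n}(\lambda_na')-\ell_{m,n}(\hat a_n^{(m)})
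=\sum_z N_z\Bigl[f\bigl(\psi_{m'}(z,a')^{\lambda_n},\hat R_z\bigr)-f\bigl(\psi_m(z,a)^{\lambda_n},\hat R_z\bigr)\Bigr].
\]
The terms with $z\notin\cS_\infty$ are bounded. The terms with $\psi_{m'}(z,a')=\psi_m(z,a)$ are exactly zero. Every remaining term tends to $+\infty$ by \eqref{e:dom}, and the term for $x$ is one of them. So the sum tends to $+\infty$. But selection of $m$ bounds it above by $\log\{p(m)/p(m')\}$, a contradiction.

Starting from $\cD\supseteq\cS_\infty$, this shows that no deletion removes a member of $\cS_\infty$. Every admissible set therefore contains $\cS_\infty$, and both assertions follow.\qed

\subsection*{S2\quad Proof of Theorem~\ref{t:main}}

Write $\hat a_n=\hat a_n^{(t)}$. By Lemma~\ref{l:dom} and condition~2, for all large $n$ the combination $x_{n+1}$ is either $x^*$ or is recommended by $t$ at $\hat a_n$. Near $a^*$, ordering $t$ recommends only $x^*$. It therefore suffices to prove that $\hat a_n\to a^*$.

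Since $N_z(\hat R_z-R_z)=o(n)$ for every $z$, differentiation gives, for each fixed $a$,
\[
\ell_{t,n}'(a)=\sum_zN_z\,s(z,a)+o(n),\qquad
s(z,a)=\bigl|\log\alpha[\sigma_t(z)]\bigr|\,\frac{\psi_t(z,a)-R_z}{1-\psi_t(z,a)} .
\]
The function $s(z,\cdot)$ is strictly decreasing and vanishes at $a_{t,z}$.

Suppose that $u=\liminf\hat a_n<a^*$. Let $X$ consist of $x^*$ and the combinations that $t$ recommends at $u$. These occupy positions at most $\nu$. By \eqref{e:cc} and $a_{t,x^*}=a^*$, we have $a_{t,z}>u$ for all $z\in X$. Choose $\varepsilon>0$ such that $u+3\varepsilon<a_{t,z}$ for all $z\in X$, and such that $t$ recommends only members of $X$ on $[u-\varepsilon,u+3\varepsilon]$. Put
\[
M_n=\sum_zN_z\,s(z,u+2\varepsilon).
\]
Strict monotonicity of $s$ gives a constant $\kappa>0$ such that, for all large $n$,
\begin{equation}\label{e:score}
\ell_{t,n}'(u+3\varepsilon)\le M_n-\kappa n,\qquad
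\ell_{t,n}'(u+\varepsilon)\ge M_n+\kappa n .
\end{equation}
If $n$ is large and $M_n<0$, the first inequality and concavity give $\hat a_n\le u+3\varepsilon$. Also $\hat a_n\ge u-\varepsilon$ by the definition of $u$. Hence $x_{n+1}\in X$, and so $M_{n+1}>M_n$. As $M_n$ has bounded increments, it is bounded below. The second inequality in \eqref{e:score} now gives $\hat a_n\ge u+\varepsilon$ for all large $n$, contrary to the definition of $u$.

Thus $\liminf\hat a_n\ge a^*$. Reversing the inequalities and using the second half of \eqref{e:cc} gives $\limsup\hat a_n\le a^*$.\qed

\subsection*{S3\quad Proof of Proposition~\ref{p:22}}

\emph{The hypotheses.} Here $\cC=\{\cO_1\}$ and $a_{1,z}=1=a^*$ for every $z$. So \eqref{e:cc} holds, and the CRM under $\cO_1$ is consistent by Theorem~\ref{t:main} with one ordering. The formula for $\ell'_{t,n}$ in S2 shows that $\hat a_n^{(1)}\to1$ under any allocation. The left side of \eqref{e:cm} is therefore $f(R_z,R_z)$, the maximum of $f(\cdot,R_z)$.

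\emph{A region in which $d_3$ is assigned.} With positive probability the first three outcomes, at $d_1,d_3,d_2$, are $0,0,1$. This ends Stage~1. Suppose that all later patients so far have received $d_3$, which now has $y$ toxicities among $j\ge1$ patients. We show that $d_3$ is assigned again if
\begin{equation}\label{e:wedge}
j/4-1/2\ \le\ y\ \le\ 0.45j-1/4 .
\end{equation}
Parametrise each model by its fitted toxicity $q\in(0,1)$ at $d_3$. The likelihoods are
\[
L_1(q)=(1-q^4)\,q^{y+4/3}(1-q)^{j-y},\qquad
L_2(q)=(1-q^3)\,q^{y+3/4}(1-q)^{j-y}.
\]
The derivative of $\log L_2$ has the sign of the decreasing function
\[
y+\tfrac34-\bigl(j+\tfrac34\bigr)q-\frac{3q^3}{1+q+q^2}.
\]
At $q=1/4$ this exceeds $y-j/4+1/2$, and at $q=0.45$ it is less than $y-0.45j+1/4$. By \eqref{e:wedge}, $L_2$ is maximised in $(0.25,0.45)$, and the corresponding $a$ lies in $[1/2,2]$. On this range $q+q^3<0.6<q+q^{3/4}$, so $\cO_2$ recommends only $d_3$.

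Since $1-q^4$ is decreasing, $L_1$ is maximised at some $q\le(y+4/3)/(j+4/3)$. By \eqref{e:wedge} this bound is at most $2/3$. For such $q$,
\[
\frac{L_1(q)}{L_2(q)}=q^{7/12}\Bigl(1+\frac{q^3}{1+q+q^2}\Bigr)\le\sqrt{\frac23}\cdot\frac{65}{57}<1 .
\]
Hence $\cO_2$ is selected and $d_3$ is assigned.

\emph{Remaining in the region.} Since $R_{d_3}\in(0.25,0.45)$, the strong law gives a $K$ such that, with positive probability, the partial sums $Y_i$ of independent Bernoulli$(R_{d_3})$ variables satisfy
\[
i/4-K\le Y_i\le0.45i+K\qquad\text{for all }i\ge0 .
\]
The path $y=\lfloor j/3\rfloor$ starts at $(j,y)=(1,0)$ and satisfies \eqref{e:wedge} for all $j\ge1$. Its distance from both bounds tends to infinity. With positive probability the outcomes at $d_3$ follow it until both distances exceed $K$. The later outcomes are independent of these, so with positive probability \eqref{e:wedge} holds forever.\qed

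\subsection*{S4\quad Proof of Proposition~\ref{p:23}}

\emph{The hypotheses.} Put $\beta=-\log a$, so that $g(\alpha[l]^a)=(l-3)h+\beta$. The function $g^{-1}$ is smooth, with $g^{-1}(0)=\theta_0$ and positive derivative. The recommendation therefore switches between adjacent positions when their fitted $g$-values are $\pm h/2+O(h^2)$. Every $z\ne x^*$ has $|g(R_z)|\ge3h/4$, with the first combination below the target and the last above it. For small $h$, this gives \eqref{e:cc} for $\cO_3$ and $\cO_5$ and excludes self-nomination. Both orderings fit $\td_{2,1}$ exactly at $a^*$, which gives \eqref{e:cm}.

\emph{Inconsistency.} Fix a small $\varepsilon>0$. Let $E$ be the event that $|\hat R_z-R_z|<\varepsilon$ after every cohort, at every combination used so far. By the strong law, $\Pr(E)\to1$ as the cohort size grows. On $E$, Stage~1 ends after one cohort. We show by induction that only $\td_{1,1},\td_{2,1},\td_{3,1}$ are used.

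Let $F(\beta)$ be the log-likelihood of the $N_F$ patients at $\td_{1,1}$ and $\td_{2,1}$, which is the same under both orderings. Let $G(\beta)$ be that of the $N_G$ patients at $\td_{3,1}$ under $\cO_1$. Under $\cO_5$ it is $G(\beta+2h)$. If $N_G=0$, the two maximised likelihoods are equal. Otherwise, for $\varepsilon$ small in terms of $h$, the maximisers of $F$ and $G$ satisfy
\[
|\beta_F|\le h/40,\qquad|\beta_G-3h/4|\le h/40 .
\]
By concavity in $a$, each ordering's MLE lies between the maximisers of its two summands.

The second derivative of $f(g^{-1}(v),R)$ in $v$ is continuous, and is negative at $(v,R)=(0,\theta_0)$. So for small $h$ and $\varepsilon$ there is an $I>0$ such that $-F''/N_F$ and $-G''/N_G$ lie in $[I,2I]$ on $|\beta|\le3h$. With $w=N_FN_G/(N_F+N_G)$, we have
\[
\min_\beta\bigl\{N_F(\beta-v)^2+N_G(\beta-v')^2\bigr\}=w(v-v')^2 .
\]
By Taylor's theorem, the maximised log-likelihood falls short of $F(\beta_F)+G(\beta_G)$ by at most $Iw(0.8h)^2=0.64\,Iwh^2$ under $\cO_1$. Under $\cO_5$ it falls short by at least $\frac12Iw(1.2h)^2=0.72\,Iwh^2$.

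As $p(1)>p(5)$, ordering $\cO_1$ is selected whether or not $N_G=0$. In both cases its MLE has $\beta\in[-h/40,31h/40]$, so it recommends position $2$ or $3$. These hold $\td_{2,1}$ and $\td_{3,1}$, which completes the induction.\qed

\subsection*{S5\quad Proof of Proposition~\ref{p:sharp}}

(a) Near $R^0$, every $a_{t,z}$ is interior to $H_\nu$, which gives \eqref{e:cc}. Suppose that condition~2 fails along scenarios $R^{(j)}\to R^0$. Passing to a subsequence, a fixed $m$ recommends a fixed $x\ne x^*$ at values $a_j\to a$ that have no competitor. Then $m$ recommends $x$ at $a$, so $\psi_m(x,a)\ne R^0_x$ by hypothesis.

Compare $(m,a_j)$ with $(t,a^*a_j/a)$. Where $\psi_m(z,a)=R_z^0$, both fitted values equal $(R_z^0)^{a_j/a}$. At every other $z$, including $x$, inequality \eqref{e:dom} holds in the limit and hence for large $j$. So $(t,a^*a_j/a)$ is a competitor for large $j$, a contradiction.

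(b) With probability tending to one as the cohort size grows, $\hat R_x$ stays within any prescribed distance of $R_x$ after every cohort. For a small enough distance, Stage~1 ends at once. While only $x$ has been used, $m$ fits $\hat R_x$ exactly and so attains the largest possible likelihood. Its prior weight ensures that it is selected. Its MLE is interior to $H_{\sigma_m(x)}$, so $x$ is assigned again.\qed

\subsection*{S6\quad Proof of Proposition~\ref{p:far}}

All eight values $a_{m,z}$ are less than $b_4$. This follows from \eqref{e:cc} for $z=d_4$, the value $a_{2,d_2}$ is interior to $H_3$, and the others are at most $a^*$. Whenever an ordering recommends $d_4$, lowering $a$ slightly therefore improves its fit everywhere. So $\cS=\{d_1,d_2,d_3\}$ is admissible.

Suppose that $\cO_2$ recommends $x\in\{d_1,d_3\}$ at $a$. Its fitted values at $d_1,d_2,d_3$ are $\alpha[1]^a,\alpha[3]^a,\alpha[2]^a$. Put $v=a_{1,d_3}\le a^*$. There is a competitor $(\cO_1,a')$ in each of three cases.
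\begin{itemize}
\item If $a\ge a^*$, then $x=d_3$. Take $a'=a^*$. This is exact at $d_1$ and $d_2$, and $\alpha[2]^a<\alpha[3]^{a^*}\le R_{d_3}$.
\item If $v\le a<a^*$, take $a'$ slightly above $a$. All three fitted values move strictly towards the truth without passing it.
\item If $a<v$, take $a'=v$. This is strictly better at $d_1$ and $d_2$, and exact at $d_3$. If $\cO_2$ is also exact at $d_3$, then $x\ne d_3$ because $d_3$ does not nominate itself.
\end{itemize}
Theorem~\ref{t:main} now applies with $t=1$.\qed

\end{document}
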